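\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\last}{last}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\MF}{\mathrm{MF}}

\begin{document}

\title{What the pivots of a Kalman smoother can hide: sharp converses to the block tridiagonal stability bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rauch-Tung-Striebel (RTS), Mayne (M) and Mayne-Fraser (MF) smoothers solve a positive definite block tridiagonal system by inverting a sequence of pivot blocks. Aravkin, Bell, Burke and Pillonetto proved that these pivots are never worse conditioned than the system, and that those of M can be far better. We determine how much better pivots can be. Let $\kappa$ be the condition number of the system, and let $K$ be its largest eigenvalue divided by the smallest eigenvalue of any pivot. We work in exact arithmetic and eliminate whole state blocks.\\
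First, we show that every elimination order whose tree has height $h$ has $K\ge\kappa^{1/h}$, and that for every order this is nearly attained. The guarantee of M therefore requires a height proportional to the horizon.\\
Second, we prove that MF always has $K\ge\sqrt\kappa$, and that this is exact over long horizons.\\
Third, we show that $m$ fixed orders, used together, can all have $K=O(m\log m)$ on systems with arbitrarily large $\kappa$ when the horizon is long. This rate is optimal.\\
Finally, we prove that a uniformly random order has $K\ge\exp\big((1-o(1))\sqrt{\ln\kappa\,\ln\ln\kappa}\big)$ with probability tending to one as $\kappa\to\infty$, for every horizon and block size. Over long horizons, no distribution of orders chosen independently of the system improves the constant in the exponent.
\end{abstract}

\section{Introduction}

Kalman smoothers estimate the trajectory of a noisy dynamical system from a batch of measurements. They also serve as the inner linear solver in many nonlinear, constrained and robust estimation methods. Their numerical behavior is often judged from the small matrices that they invert along the way. This paper asks how far those matrices can depart from the problem being solved.

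We work with the model
\begin{equation}\label{model}
x_1=x_0+w_1,\qquad x_k=G_kx_{k-1}+w_k\quad(2\le k\le N),\qquad z_k=H_kx_k+v_k\quad(1\le k\le N).
\end{equation}
The states lie in $\mathbb R^n$ and $x_0$ is given. The noises $w_k$ and $v_k$ are independent centered Gaussian vectors with positive definite covariances $Q_k$ and $R_k$. The smoothed trajectory solves a block tridiagonal system, whose matrix we call $A$.

\paragraph{Smoothing algorithms and their pivots}
Aravkin, Bell, Burke and Pillonetto \cite{ABBP} identified RTS \cite{RTS} with forward block elimination on $A$, M \cite{Mayne} with backward elimination, and MF \cite{Mayne,FP} with a combination of the two. They also proposed a hybrid that eliminates from both ends. For all four they proved that the eigenvalues of the pivots lie between $\lmin(A)$ and $\lmax(A)$. In the notation of the abstract, $K\le\kappa$.

For M they proved more. If the model coefficients are bounded, then the pivots are well conditioned however large $\kappa$ is \cite[Theorem 5.3]{ABBP}. They also observed that well conditioned pivots need not mean an accurate solution.

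It is natural to ask whether other schemes can share this guarantee, and what good pivots then say about the system. We answer both questions by finding the smallest $K$ that can occur among systems with condition number at least $\kappa$. Put
\[
L(\kappa)=\exp\sqrt{\ln\kappa\,\ln\ln\kappa}.
\]
The results are collected below. ``Best'' refers to the choice, made without seeing $A$, that makes this smallest value largest.
\begin{center}
\begin{tabular}{lll}
\hline
Scheme & Smallest possible $K$ & Range\\
\hline
any one order, of height $h$ & between $\kappa^{1/h}$ and $\max\{20,(\kappa^{1/(2h)}+2)^2\}$ & all $N$ and $\kappa$\\
best $m$ fixed orders & $\Theta(m\log m)$ & $m\ge4$, $m^5\le\kappa\le4N^2$\\
best random order & $L(\kappa)^{1+o(1)}$, with probability $1-o(1)$ & $\kappa\to\infty$, $N\ge\kappa$\\
MF & $\sqrt\kappa$ & $N\to\infty$\\
\hline
\end{tabular}
\end{center}
The lower bounds on $K$ hold for all $N$ and $n$. The matching examples have $n\le2$.

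That a triangular factorization can miss near singularity is classical, going back at least to Kahan's dense example \cite{Kahan}. Chan \cite{Chan} showed that a permutation adapted to the matrix produces a small pivot. For tridiagonal matrices the closest earlier work is the theory of double factorizations of Fernando, Parlett and Dhillon \cite{PD}. In our setting it gives $K\ge\kappa/N$ for the pivots of MF, which says nothing once $N\ge\kappa$. We know of no earlier sharp converse for a prescribed order, for several orders, or for random orders.

We borrow three ideas. The first is the ground state representation, see e.g.\ \cite{FSW} for Jacobi matrices. The second is the control of a one-dimensional operator by the diagonal of its Green function, as in Davies and Harrell \cite{DH}. Theorem~\ref{thm:MF} is a block relative of such results. The third is the dyadic survival argument of Peres and Schlag \cite{PS}, which we adapt in Lemma~\ref{lem:cover}.

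Our results concern exact pivots and not rounding errors. They cover cyclic reduction \cite{Heller} and odd-even QR smoothing \cite{GT}, whose triangular diagonal blocks are square roots of pivots. They do not cover methods that change variables or use associative scans \cite{SG}.

\paragraph{Outline of the paper}
Section~\ref{sec:setup} defines elimination orders and their pivots. Section~\ref{sec:tools} represents a system by points on a line, in one direction for lower bounds and in the other for examples. Section~\ref{sec:one} treats a single order, and Section~\ref{sec:num} illustrates the outcome. Section~\ref{sec:MF} treats MF. In Section~\ref{sec:many} we study several orders at once, and in Section~\ref{sec:random} random orders. Section~\ref{sec:concl} discusses the consequences.

\section{Kalman smoothing and block elimination}\label{sec:setup}

The matrix $A$ is the inverse of the posterior covariance of $(x_1,\dots,x_N)$. Its diagonal and subdiagonal blocks are
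\begin{equation}\label{blocks}
b_k=Q_k^{-1}+G_{k+1}^\top Q_{k+1}^{-1}G_{k+1}+H_k^\top R_k^{-1}H_k,\qquad c_k=-Q_k^{-1}G_k,
\end{equation}
where the middle term of $b_N$ is absent. Let $d_k^f$ and $d_k^b$ be the pivots of forward and backward elimination:
\[
d_1^f=b_1,\quad d_k^f=b_k-c_k(d_{k-1}^f)^{-1}c_k^\top,\qquad
d_N^b=b_N,\quad d_k^b=b_k-c_{k+1}^\top(d_{k+1}^b)^{-1}c_{k+1}.
\]
Every symmetric positive definite block tridiagonal matrix has the form \eqref{blocks}: take $H_k=0$, $Q_k=(d_k^b)^{-1}$ and $G_k=-Q_kc_k$. We call such a matrix a \emph{system}, and write $\kappa(A)=\lmax(A)/\lmin(A)$.

An \emph{order} $\pi$ lists $1,\dots,N$ in the sequence in which the blocks are eliminated. For a set $J$ of indices, $\last_\pi(J)$ is the member eliminated last. Let $I_\pi(k)$ be the largest interval of indices in which $k$ is last. The \emph{pivot} $d_k^\pi$ is the $k$th diagonal block at the moment when $k$ is eliminated. It is a Schur complement, so
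\begin{equation}\label{var}
u^\top d_k^\pi u=\min\{x^\top Ax:\ x_k=u,\ x_j=0\text{ for all }j\text{ later than }k\}.
\end{equation}
The neighbors of $I_\pi(k)$ are later than $k$, and $A$ is block tridiagonal. Hence the minimum is attained by a vector supported on $I_\pi(k)$. Define
\begin{equation}\label{Kdef}
K_\pi(A)=\frac{\lmax(A)}{\min_k\lmin(d_k^\pi)}.
\end{equation}
Formula \eqref{var} gives $1\le K_\pi(A)\le\kappa(A)$, which is the bound of \cite{ABBP} for an arbitrary order. The number $K_\pi(A)$ bounds the condition number of every pivot. Both $K_\pi(A)$ and $\kappa(A)$ are unchanged when $A$ is multiplied by a positive scalar.

The \emph{elimination tree} \cite{Liu} has root $\last_\pi(\{1,\dots,N\})$. Its subtrees are built recursively from the intervals on the two sides of the root. The subtree of $k$ has vertex set $I_\pi(k)$. The \emph{height} $h$ is the number of vertices on a longest path from the root, and it counts the parallel elimination stages. Always $h\ge\log_2(N+1)$, with equality for cyclic reduction on $N=2^h-1$ blocks. RTS and M have $h=N$, and the hybrid of \cite{ABBP} has $h=N/2+O(1)$.

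Besides $d_k^f$ and $d_k^b$, the MF smoother inverts
\[
D_k=d_k^f+d_k^b-b_k=\big((A^{-1})_{kk}\big)^{-1}.
\]
This is the pivot at $k$ in any order that ends with $k$. By \eqref{var}, $D_k\preceq d_k^\pi$ for every $\pi$. The analogue of \eqref{Kdef} for MF is therefore
\begin{equation}\label{KMF}
K_{\MF}(A)=\lmax(A)\,\max_k\|(A^{-1})_{kk}\|=\max_\pi K_\pi(A).
\end{equation}

\section{Characterizing pivots by points on a line}\label{sec:tools}

\subsection{From a system to points}

In all proofs of lower bounds we scale $A$ so that $\lmax(A)=1$. We write $\lambda=\lmin(A)$ and fix an eigenvector $\xi=(\xi_1,\dots,\xi_N)$ for $\lambda$, of any nonzero length. Put
\[
a_k=\|\xi_k\|^2,\qquad t_k=-\xi_{k+1}^\top c_{k+1}\xi_k\quad(1\le k<N),\qquad t_0=t_N=0 .
\]

\begin{lemma}\label{lem:gs}
If $\varphi\in\mathbb R^N$ and $x_k=\varphi_k\xi_k$, then
\begin{equation}\label{gs}
x^\top Ax=\lambda\sum_{k=1}^Na_k\varphi_k^2+\sum_{k=1}^{N-1}t_k(\varphi_{k+1}-\varphi_k)^2.
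\end{equation}
Moreover,
\begin{equation}\label{tbounds}
t_k\ge0,\qquad t_{k-1}+t_k\le a_k,\qquad 4\sum_kt_k\le(1-\lambda)\sum_ka_k.
\end{equation}
\end{lemma}

\begin{proof}
The $k$th block of $A\xi=\lambda\xi$ gives $\xi_k^\top b_k\xi_k=\lambda a_k+t_{k-1}+t_k$. Substituting this into
\[
x^\top Ax=\sum_k\varphi_k^2\,\xi_k^\top b_k\xi_k-2\sum_kt_k\varphi_k\varphi_{k+1}
\]
proves \eqref{gs}. Now use $\lambda\|x\|^2\le x^\top Ax\le\|x\|^2$. The three inequalities follow by taking for $\varphi$ the indicator of $\{1,\dots,k\}$, the indicator of $\{k\}$, and the sequence $(-1)^j$.
\end{proof}

Choose a \emph{base index} $p$ with $a_p>0$. Let $J_*$ be the largest interval containing $p$ such that $t_k>0$ whenever $k,k+1\in J_*$. Place the indices of $J_*$ on the real line by
\[
y_p=0,\qquad y_{k+1}-y_k=1/t_k .
\]
We call these differences \emph{gaps}. By \eqref{tbounds},
\begin{equation}\label{gap}
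\text{every gap adjacent to }y_k\text{ has length at least }1/a_k .
\end{equation}
The next lemma says that a pivot is small if its index is last over a distance much greater than $1/a_k$.

\begin{lemma}\label{lem:tent}
Let $k\in J_*$, $s>0$ and $U=\{j\in J_*:|y_j-y_k|<s\}$. If $k=\last_\pi(U)$, then
\[
a_k\,\lmin(d_k^\pi)\le\frac2s+\lambda\sum_{j\in U}a_j .
\]
\end{lemma}

\begin{proof}
Let $f(y)=\max\{0,1-|y-y_k|/s\}$. Take $\varphi_j=f(y_j)$ on $J_*$ and $\varphi_j=0$ elsewhere. The vector $x_j=\varphi_j\xi_j$ is admissible in \eqref{var} with $u=\xi_k$. The two links leaving $J_*$ have $t_j=0$. For a link inside $J_*$, the Cauchy-Schwarz inequality gives
\[
t_j(\varphi_{j+1}-\varphi_j)^2\le\int_{y_j}^{y_{j+1}}f'(y)^2\,dy .
\]
These integrals sum to at most $2/s$, and \eqref{gs} finishes the proof.
\end{proof}

\subsection{From points to a system}

For examples we reverse the construction. Lay $N$ intervals of positive length end to end, starting at $0$, and call them \emph{cells}. Choose a point $y_k$ inside the $k$th cell, dividing it into a left part of length $\ell_k^-$ and a right part of length $\ell_k^+$. Set
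\[
a_k=\frac1{\ell_k^-}+\frac1{\ell_k^+},\qquad y_0=-1 .
\]
If $y_k$ is the midpoint of a cell of length $\ell_k$, then $a_k=4/\ell_k$.

Consider the scalar model with $H_k=0$, $G_k=\sqrt{a_k/a_{k-1}}$ and $Q_k=a_k(y_k-y_{k-1})$. This is a Brownian motion observed at the times $y_k$ and rescaled. Its matrix $\hat A$ satisfies
\begin{equation}\label{cellform}
x^\top\hat Ax=\sum_{k=1}^N\frac{(\varphi_k-\varphi_{k-1})^2}{y_k-y_{k-1}},\qquad \varphi_k=\frac{x_k}{\sqrt{a_k}},\quad\varphi_0=0 .
\end{equation}
Append a second state component consisting of independent unit white noise. We call the resulting system $A$, which has $n=2$, the \emph{cell system}. The second component only serves to fix the scale.

Let $\delta_k^\pi$ be the distance from $y_k$ to the nearest point among $y_0$ and the $y_j$ with $j$ later than $k$.

\begin{lemma}\label{lem:cell}
The cell system satisfies $\lmax(A)=1$ and $\kappa(A)\ge\sum_ka_k$. For every order $\pi$,
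\[
K_\pi(A)\le\max_k a_k\delta_k^\pi ,
\]
and $K_\pi(A)$ equals the largest condition number of a pivot.
\end{lemma}

\begin{proof}
For $k\ge2$, the $k$th term of \eqref{cellform} is at most $\varphi_{k-1}^2/\ell_{k-1}^++\varphi_k^2/\ell_k^-$ by Cauchy-Schwarz. The first term is at most $\varphi_1^2/\ell_1^-$. Summing gives $\hat A\preceq I$, so $\lmax(A)=1$.

The choice $\varphi_1=\dots=\varphi_N=1$ gives $\|x\|^2=\sum a_k$ and $x^\top\hat Ax\le1$. This proves the bound on $\kappa(A)$.

The pivots of $A$ are $\mathrm{diag}(\hat d_k,1)$, where $\hat d_k\le1$ is the pivot of $\hat A$. In \eqref{var} with $u=1$, the sequence $\varphi$ passes from $a_k^{-1/2}$ to $0$ over a distance $\delta_k^\pi$. Cauchy-Schwarz in \eqref{cellform} then gives $\hat d_k\ge1/(a_k\delta_k^\pi)$.
\end{proof}

\section{A single elimination order and the RTS and M smoothers}\label{sec:one}

We begin with a converse to $K_\pi\le\kappa$ that involves only the height.

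\begin{theorem}\label{thm:height}
If $\pi$ has height $h$, then every system satisfies $\kappa(A)\le K_\pi(A)^h$.
\end{theorem}

\begin{proof}
Write $K=K_\pi(A)$, and let $V_i$ be the set of vertices at depth $i$, for $1\le i\le h$. Restrict $\xi$ to each $V_i$, discard the restrictions that vanish, and normalize the others. This gives at most $h$ orthonormal vectors $u_i$ whose span contains $\xi$. The matrix $C=(u_i^\top Au_j)$ has the eigenvalue $\lambda$, and its other eigenvalues lie in $(0,1]$. Thus $\det C\le\lambda$.

Eliminate $C$ starting from the deepest level. The pivot of level $i$ is the minimum of $x^\top Ax$ over vectors $x=u_i+\sum_{j>i}\alpha_ju_j$. Such a vector is supported on the intervals $I_\pi(k)$, $k\in V_i$, which are pairwise disjoint and nonadjacent. The quadratic form splits over them, and \eqref{var} gives
\[
x^\top Ax\ge\sum_{k\in V_i}x_k^\top d_k^\pi x_k\ge\frac1K .
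\]
Since $K\ge1$, we obtain $\lambda\ge\det C\ge K^{-h}$.
\end{proof}

One might expect a shallow tree to do better than this, because the vertices along its paths are far apart. It does not. The bound is nearly attained for every tree.

\begin{theorem}\label{thm:tree}
Let $\pi$ be any order, of height $h$, and let $g\ge5/2$. There is a system with $n=2$ such that
\[
\kappa(A)\ge g^{2h},\qquad K_\pi(A)\le\Gamma(g):=\frac{g^3(g+1)}{g^2-g-1}\le(g+2)^2 .
\]
In particular, $\Gamma(5/2)<20$.
\end{theorem}

\begin{proof}
At each vertex that is not a leaf, call one child with a tallest subtree \emph{heavy}. Give the root the scale $\sigma=g^{-2}$. Give the heavy child of $k$ the scale $\sigma_k/g^2$, and its other child, if there is one, the scale $\sigma_k/g$.

Let the $k$th cell have parts of lengths $\sigma_k$ and $g\sigma_k$, with the shorter part facing the heavy child. At a leaf either orientation will do. Then $a_k=(1+1/g)/\sigma_k$. For each child $j$ of $k$, the part of the $k$th cell that faces $j$ has length $g^2\sigma_j$.

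Let $S=g^2(g+1)/(g^2-g-1)$, so that $S=1+g+S/g+S/g^2$. By induction from the leaves, the cells of $I_\pi(j)$ have total length at most $S\sigma_j$. The interval $I_\pi(j)$ is adjacent to the parent of $j$, which is later than $j$. Hence
\[
\delta_j^\pi\le(g^2+S)\sigma_j .
\]
The same bound holds at the root, using $y_0=-1$ and $g^2\sigma=1$. Lemma~\ref{lem:cell} gives
\[
K_\pi(A)\le(1+1/g)(g^2+S)=\Gamma(g).
\]
Following heavy children from the root reaches a vertex of scale $g^{-2h}$, so $\kappa(A)\ge g^{2h}$. Finally, $\Gamma(g)\le(g+2)^2$ is equivalent to $2g^3-g^2-8g-4\ge0$. This polynomial equals $1$ at $g=5/2$ and increases from there.
\end{proof}

Since $h\ge\log_2(N+1)$, every order has a system with $K_\pi<20$ and $\kappa\ge(N+1)^{2.64}$. So no single order can certify that a system is well conditioned uniformly in $N$, if pivots of relative size $1/20$ are to be accepted.

Theorem~\ref{thm:height} also shows that the guarantee of M cannot be extended to a fast parallel order.

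\begin{corollary}\label{cor:M}
Let $n=1$, $N\ge2$, $Q_k=1$, $H_k=0$ and $G_k=\gamma>1$. The backward order has $K\le(1+\gamma)^2$, while every order of height $h$ has $K_\pi\ge\gamma^{2N/h}$.
\end{corollary}

\begin{proof}
All the $d_k^b$ equal $1$, and $\gamma^2\le b_1\le\lmax(A)\le(1+\gamma)^2$. The variance of $x_N$ is at least $\gamma^{2N-2}$. Hence $\kappa(A)\ge\gamma^{2N}$, and Theorem~\ref{thm:height} applies.
\end{proof}

On this one time-invariant model, a bound on $K_\pi$ that is independent of $N$ forces $h=\Omega(N)$. This is so even if the order is chosen with full knowledge of the model. After appending a white noise component, the same conclusion holds for the condition numbers of the individual pivots.

\section{Numerical Example}\label{sec:num}

The example in \cite[Section VI]{ABBP} is the model of Corollary~\ref{cor:M} with $N=3$ and $\gamma=120$, up to signs. There $\lmax(A)\approx14521$ and $\lmin(A)\approx4.82\times10^{-9}$, so $\kappa(A)\approx3.01\times10^{12}$. The pivots of M all equal $1$, which gives $K\approx14521$. Theorem~\ref{thm:height} says that no system with three blocks and this condition number can have $K$ below $\kappa^{1/3}\approx14441$, in any order. That example is thus within one percent of the limit.

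Now take cyclic reduction with $N=1023$, so that $h=10$, and put $g=10$ in Theorem~\ref{thm:tree}. All $1023$ pivots have condition number at most $11000/89<124$, while $\kappa(A)\ge10^{20}$. The next section shows that MF cannot overlook this: on the same system it must invert a block with condition number at least $10^{10}$.

\section{Two filter pivots and the MF smoother}\label{sec:MF}

\begin{theorem}\label{thm:MF}
Every system, with any $N$ and $n$, satisfies
\[
\sqrt{\kappa(A)}\le K_{\MF}(A)\le\kappa(A).
\]
For each $\kappa>1$, the infimum of $K_{\MF}(A)$ over systems of all lengths with $\kappa(A)\ge\kappa$ is exactly $\sqrt\kappa$.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{KMF}. For the lower bound put $\theta=(1-\sqrt\lambda)/(1+\sqrt\lambda)$. For each $k$, use \eqref{gs} with $\varphi_j=\theta^{|j-k|}$. Since $D_k$ is the Schur complement onto block $k$,
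\[
a_k\lmin(D_k)\le\lambda\sum_ja_j\theta^{2|j-k|}+\sum_jt_j\big(\theta^{|j+1-k|}-\theta^{|j-k|}\big)^2 .
\]
Sum over $1\le k\le N$. All terms on the right are nonnegative, so we may extend that sum to $k\in\mathbb Z$. With \eqref{tbounds} this gives
\begin{align*}
\sum_ka_k\lmin(D_k)&\le\lambda\,\frac{1+\theta^2}{1-\theta^2}\sum_ja_j+2\,\frac{1-\theta}{1+\theta}\sum_jt_j\\
&\le\Big(\frac{\sqrt\lambda\,(1+\lambda)}2+\frac{\sqrt\lambda\,(1-\lambda)}2\Big)\sum_ja_j=\sqrt\lambda\,\sum_ja_j .
\end{align*}
Hence $\lmin(D_k)\le\sqrt\lambda$ for some $k$.

For sharpness, let $0<\eta<1/\kappa$. Take the scalar Toeplitz system with $b_k=(1+\eta)/2$ and $c_k=-(1-\eta)/4$. Its spectrum lies in $[\eta,1]$, and its condition number tends to $1/\eta$ as $N\to\infty$. By \eqref{var}, $D_k$ is at least the corresponding Schur complement of the doubly infinite matrix, which is $(b_k^2-4c_k^2)^{1/2}=\sqrt\eta$. So $K_{\MF}\le\eta^{-1/2}$. Now let $\eta\uparrow1/\kappa$.
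\end{proof}

The block $(A^{-1})_{kk}$ is the smoothing error covariance $P_{k|N}$. In statistical terms, the theorem says that
\[
\max_k\|P_{k|N}\|\le\|A^{-1}\|\le\|A\|\,\max_k\|P_{k|N}\|^2 .
\]
It was shown in \cite{ABBP}, by an example, that MF lacks the guarantee of M. We now see that the bound of \cite[Theorem 7.2]{ABBP} cannot be improved by more than a square root on any system.

\section{Combining several elimination orders}\label{sec:many}

By \eqref{KMF}, MF sees the smallest pivot of every order. We next ask how much can be seen by $m$ orders fixed in advance. The answer rests on a covering lemma.

\begin{lemma}\label{lem:cover}
Suppose that $[0,1]$ is covered by finitely many closed intervals with midpoints $y_k$ and lengths $0<\ell_k\le2/\mu$. Suppose that they are colored with $m$ colors, and that distinct intervals of the same color satisfy
\[
|y_j-y_k|\ge\mu\min\{\ell_j,\ell_k\}.
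\]
Then $\mu<96\,m\log_2(24m)$.
\end{lemma}

\begin{proof}
We may assume $\mu\ge2$. Let $q=\lfloor\log_2\mu\rfloor$. An interval has \emph{class} $s$ if $2^{-s}<\ell_k\le2^{1-s}$, so all classes are at least $q$.

Let $X_0=\{(0,1)\}$. Let $X_s$ consist of those open halves of members of $X_{s-1}$ that meet no interval of class $s$. Write $\omega_s$ for the total length of $X_s$. Then $\omega_s=1$ for $s<q$.

Let $s\ge q$, and consider a member of $X_{s-q}$, which has length $2^{q-s}$. The intervals of class $s$ that meet it have their midpoints in a range of length at most $2\cdot2^{q-s}$. Midpoints of the same color are more than $2^{q-s}$ apart. So there are at most $2m$ such intervals, and each meets at most three open dyadic intervals of length $2^{-s}$. Therefore
\begin{equation}\label{survive}
\omega_s\ge\omega_{s-1}-6m\,2^{-q}\,\omega_{s-q}.
\end{equation}

Suppose that $2^q\ge24mq$. We claim that $\omega_s\ge(1-\frac1{2q})\omega_{s-1}$ for all $s\ge1$. This is clear for $s<q$. If $s\ge q$ and the claim holds before $s$, then
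\[
\omega_{s-1}\ge\Big(1-\frac1{2q}\Big)^{q-1}\omega_{s-q}\ge\frac{\omega_{s-q}}2 ,
\]
and \eqref{survive} gives the claim at $s$. So no $X_s$ is empty. For $s$ beyond the largest class, this contradicts the covering hypothesis.

Thus $2^q<24mq$. Since $q\le2^{q/2}$ for $q\ge4$, it follows that $q<2\log_2(24m)$, and this is also true for $q\le3$. Finally, $\mu<2^{q+1}<48mq$.
\end{proof}

\begin{theorem}\label{thm:many}
For any orders $\pi_1,\dots,\pi_m$ of $N$ blocks, there is a system with $n=2$ such that
\[
\kappa(A)\ge4N^2,\qquad\max_iK_{\pi_i}(A)\le384\,m\log_2(24m).
\]
\end{theorem}

\begin{proof}
We use cells with lengths $\ell_k$ summing to $1$, and take the $y_k$ to be their midpoints. When all lengths are positive, Lemma~\ref{lem:cell} gives $\kappa(A)\ge\sum4/\ell_k\ge4N^2$. It remains to choose the lengths.

The functions $T_k(\ell)=\max_i\delta_k^{\pi_i}$ are continuous on the closed simplex and take values in $[0,2]$. For $\varepsilon>0$, apply Brouwer's fixed point theorem to the map
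\[
\ell\mapsto\bigg(\frac{T_k(\ell)+\varepsilon}{\sum_j(T_j(\ell)+\varepsilon)}\bigg)_{k=1}^N .
\]
We obtain a point $\ell^\varepsilon$ with positive entries and a number $\mu^\varepsilon\le N(2+\varepsilon)$ such that
\[
\mu^\varepsilon\ell_k^\varepsilon=T_k(\ell^\varepsilon)+\varepsilon\qquad\text{for all }k .
\]
By Lemma~\ref{lem:cell}, the corresponding cell system has $\max_iK_{\pi_i}\le4\mu^\varepsilon$.

Choose a sequence $\varepsilon\to0$ along which $(\ell^\varepsilon,\mu^\varepsilon)$ converges to some $(\ell,\mu)$. Then $\mu\ell_k=T_k(\ell)\le2$ for all $k$. The cells with $\ell_k>0$ cover $[0,1]$. Color each of them by an index $i$ that attains the maximum in $T_k(\ell)$. If $j$ and $k$ both have color $i$, and $j$ is later than $k$ in $\pi_i$, then
\[
|y_j-y_k|\ge\delta_k^{\pi_i}=\mu\ell_k .
\]
Lemma~\ref{lem:cover} gives $\mu<96m\log_2(24m)$. The same inequality holds for $\mu^\varepsilon$ far enough along the sequence.
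\end{proof}

For instance, RTS, M, the hybrid and cyclic reduction can simultaneously have $K$ below an absolute constant while $K_{\MF}\ge2N$. Thus RTS and MF, which have the same worst-case bound, can behave entirely differently on one system.

These examples need no extreme coefficients. If the backward order is among the $\pi_i$ and has $K_\pi\le K$, then the scalar model has $Q_k=1/d_k^b\in[1,K]$. Also $G_k^2\le Q_kb_{k-1}\le K$. So the model satisfies the hypotheses of \cite[Theorem 5.3]{ABBP} with constants independent of $N$.

The logarithm in Theorem~\ref{thm:many} is necessary.

\begin{theorem}\label{thm:ruler}
Let $m=2^{q+1}$ with $q\ge1$. For every $N$ there are orders $\pi_1,\dots,\pi_m$ such that every system with $N$ blocks and $\kappa(A)\ge m^5$ satisfies
\[
\max_iK_{\pi_i}(A)\ge\frac{qm}{12}.
\]
\end{theorem}

\begin{proof}
Divide the indices into consecutive periods of $2^q-1$ indices, numbered $P=0,1,\dots$, the last possibly incomplete. In each period give $2^j$ indices the class $j$ and the weight $\ell=2^{-j}$, for $0\le j<q$. A complete period has total weight $q$.

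The colors are the residues modulo $m$. Exactly $2^j$ colors $i$ satisfy
\[
P-i\equiv2^{q-j}\pmod{2^{q-j+1}} .
\]
Assign them, one each, to the indices of class $j$ in period $P$. No color occurs twice in a period. The order $\pi_i$ first eliminates all indices not colored $i$. It then eliminates those colored $i$, by decreasing class.

Suppose that $k$ has color $i$ and class $j$, and that $k'$ is later than $k$ in $\pi_i$. Then $k'$ has color $i$ and class at most $j$. The two period numbers are distinct and congruent modulo $2^{q-j}$. So at least $2^{q-j}-1\ge2^{q-j-1}$ complete periods lie between $k$ and $k'$. Their total weight is at least
\begin{equation}\label{sep}
q\,2^{q-j-1}=\frac{qm}4\,\ell_k .
\end{equation}

Now let $A$ be given. Choose the base index $p$ to maximize $a_k\ell_k$, and scale $\xi$ so that $a_p\ell_p=1$. Then $a_k\le1/\ell_k$ for all $k$. By \eqref{gap}, every gap adjacent to $y_k$ is at least $\ell_k$. Hence, for $k\in J_*$, the distance $|y_k|$ is at least the total weight of the indices from $p$ (excluded) to $k$ (included).

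Let $i$ be the color of $p$, and put $s=qm\ell_p/4$ and $U=\{k\in J_*:|y_k|<s\}$. By \eqref{sep}, $p=\last_{\pi_i}(U)$. The weight of $U$ is at most $2s+\ell_p\le3s$. Since $\ell_k\ge4/m$, we have $a_k\le m^2\ell_k/16$. Lemma~\ref{lem:tent} therefore gives
\[
\frac{\lmin(d_p^{\pi_i})}{\ell_p}\le\frac2s+\frac{3\lambda m^2s}{16}\le\frac3s .
\]
The last step uses $s\le qm/4$, $q^2\le m$ and $\lambda\le m^{-5}$. Thus $\lmin(d_p^{\pi_i})\le12/(qm)$.
\end{proof}

Suppose that we want the test ``$K_{\pi_i}(A)\le K$ for all $i$'' to imply a bound on $\kappa(A)$ that is independent of $N$. By the last two theorems, $\Theta(K/\log K)$ fixed orders are necessary and sufficient for large $K$.

\section{Random elimination orders}\label{sec:random}

A fixed order can be defeated by a system built for it. A random order cannot, and in this section we find the exact rate at which its pivots deteriorate.

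\begin{theorem}\label{thm:random}
For each $0<\varepsilon<1$ there is a $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, and let $A$ be any system, with any $N$ and $n$, such that $\kappa(A)\ge\kappa$. If $\pi$ is uniformly random, then
\[
\Pr\big\{K_\pi(A)\ge L(\kappa)^{1-\varepsilon}\big\}\ge1-\frac3{\ln\kappa}.
\]
\end{theorem}

\begin{proof}
Throughout, $\kappa$ is large in terms of $\varepsilon$, and implied constants depend only on $\varepsilon$. Put
\[
\Lambda=\ln\kappa,\qquad K=L(\kappa)^{1-\varepsilon},\qquad M=\lceil24K\rceil,\qquad R=\lceil\log_2\kappa\rceil,
\]
\[
W=M(2R+3)\lceil\Lambda\rceil,\qquad s_*=\kappa/W .
\]
Then $\ln W=O(\sqrt{\Lambda\ln\Lambda})$ and $s_*\ge1$.

Choose the base index $p$ to maximize $a_k$, and scale $\xi$ so that $a_p=1$. By \eqref{gap}, all gaps are at least $1$. If the radius in Lemma~\ref{lem:tent} satisfies $s\le s_*$, and $|U|\le W$, then $\lambda\sum_Ua_j\le W/\kappa\le1/s$. In that situation the lemma reads
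\begin{equation}\label{tent3}
k=\last_\pi(U)\quad\Longrightarrow\quad\lmin(d_k^\pi)\le\frac3{s\,a_k}.
\end{equation}
Let $J(s)=\{k\in J_*:|y_k|<s\}$. We distinguish two cases.

\smallskip
\emph{Case 1: $|J(s_*)|>W$.}
Take $W$ consecutive indices of $J(s_*)$ and split them into $\lceil\Lambda\rceil$ runs. Split each run into $2R+3$ groups of $M$ consecutive indices. On the line, each group has diameter in $[1,\kappa)$.

In a given run, start at the middle group. Move to a neighboring group as long as one has less than half the current diameter. There are fewer than $R$ moves. We therefore stop at a group, of diameter $\Delta$ say, whose two neighbors belong to the run and have diameters at least $\Delta/2$.

Each index of this group is adjacent to a gap inside the group, and each gap serves at most two indices. By \eqref{gap}, the sum of $1/a_k$ over the group is at most $2\Delta$. So at least $M/2$ of its indices have $1/a_k\le4\Delta/M$.

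With probability at least $1/6$, one of these indices $k$ is last in the union of the three groups. That union contains every point within distance $\Delta/2$ of $y_k$. Applying \eqref{tent3} with $s=\Delta/2\le s_*$ gives
\[
\lmin(d_k^\pi)\le\frac{24}M\le\frac1K .
\]
The relative orders on disjoint runs are independent. So the probability that no run succeeds is at most $(5/6)^\Lambda\le3/\Lambda$.

\smallskip
\emph{Case 2: $|J(s_*)|\le W$.}
Define radii and sets by
\[
s_0=1,\qquad J_i=J(s_i),\qquad\nu_i=|J_i|,\qquad s_{i+1}=s_i\Big(2+\frac{9\Lambda^2K}{\nu_i}\Big).
\]
Let $I$ be the last index with $s_I\le s_*$. Then $I\le\log_2\kappa$.

Charge each $k\in J_i\setminus\{p\}$ to its adjacent gap on the side of $p$. By \eqref{gap},
\[
\sum_{k\in J_i}\frac1{a_k}\le1+2s_i\le3s_i .
\]
The index $\last_\pi(J_i)$ is uniform on $J_i$. By Markov's inequality and a union bound, outside an event of probability at most $I/\Lambda^2\le2/\Lambda$ we have
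\begin{equation}\label{good}
\frac1{a_k}\le\frac{3\Lambda^2s_i}{\nu_i}\qquad\text{for }k=\last_\pi(J_i)\text{ and all }i<I .
\end{equation}

For $i<I$, let $E_i$ be the event that $\last_\pi(J_{i+1})\in J_i$. Suppose that $E_i$ and \eqref{good} hold, and let $k$ be the common last index of $J_i$ and $J_{i+1}$. Take the radius
\[
s=s_{i+1}-s_i\ge9\Lambda^2Ks_i/\nu_i .
\]
The corresponding set $U$ lies in $J_{i+1}$, so \eqref{tent3} and \eqref{good} give $\lmin(d_k^\pi)\le1/K$. It remains to show that some $E_i$ occurs with probability at least $1-1/\Lambda$.

The event $E_i$ has probability $\nu_i/\nu_{i+1}$. By symmetry it is independent of the relative order on $J_i$, which determines $E_0,\dots,E_{i-1}$. The events are therefore independent, as in the classical theory of records, and
\begin{equation}\label{none}
\Pr\{\text{no }E_i\text{ occurs}\}\le\exp\Big(-\sum_{i<I}\frac{\nu_i}{\nu_{i+1}}\Big).
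\end{equation}

Let $B=\Lambda^{(1-\varepsilon)/2}$. Call a step $i<I$ \emph{fast} if $\nu_{i+1}>B\nu_i$, and \emph{slow} otherwise. We show that there are many slow steps. Every step, including $i=I$, satisfies
\begin{equation}\label{step}
\ln\frac{s_{i+1}}{s_i}\le\ln(11\Lambda^2)+\max\{0,\ln K-\ln\nu_i\}\le\sqrt{\Lambda\ln\Lambda}.
\end{equation}
There are at most $\ln W/\ln B$ fast steps. A fast step preceded by $j$ others has $\nu_i\ge B^j$. So the fast steps together increase $\ln s_i$ by at most
\begin{align*}
\frac{\ln W}{\ln B}\ln(11\Lambda^2)+\sum_{j\ge0}\max\{0,\ln K-j\ln B\}
&\le O(\ln W)+\ln K+\frac{(\ln K)^2}{2\ln B}\\
&=(1-\varepsilon)\Lambda+O(\sqrt{\Lambda\ln\Lambda}).
\end{align*}
On the other hand, $\ln s_{I+1}>\ln s_*=\Lambda-\ln W$. By \eqref{step}, there are at least $\frac\varepsilon2\sqrt{\Lambda/\ln\Lambda}$ slow steps. Each adds at least $1/B$ to the sum in \eqref{none}. That sum is thus at least
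\[
\frac\varepsilon2\,\frac{\Lambda^{\varepsilon/2}}{\sqrt{\ln\Lambda}}\ge\ln\Lambda ,
\]
which completes the proof.
\end{proof}

On a sufficiently ill-conditioned system, then, only a vanishing fraction of all orders can have bounded $K_\pi$, as the order of M does in Corollary~\ref{cor:M}. We finish by showing that the rate is exact, and that no other distribution forces a larger one.

\begin{theorem}\label{thm:randomex}
Let $B\ge2$ and $D\ge1$ be integers, and let $N\ge B^D$. For every probability distribution on the orders of $N$ blocks, there is a system with $n=2$ such that
\[
\kappa(A)\ge B^{D(D+1)/2},\qquad\Pr\{K_\pi(A)\le8B^D\}\ge1-\frac DB .
\]
Consequently, let $\varepsilon>0$, let $\kappa$ be large in terms of $\varepsilon$, and let $N\ge L(\kappa)^{1+\varepsilon}$. Then for every distribution there is a system with $\kappa(A)\ge\kappa$ and
\[
\Pr\{K_\pi(A)\le L(\kappa)^{1+\varepsilon}\}\ge1-\varepsilon .
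\]
\end{theorem}

\begin{proof}
We may assume $N=B^D$. For larger $N$, append uncoupled identity blocks and use the order induced on the first $B^D$ indices.

Let $J_D=\{1,\dots,B^D\}$. Given $J_{i+1}$, split it into $B$ equal intervals, and let $J_i$ be one for which
\[
\Pr\{\last_\pi(J_{i+1})\in J_i\}\le1/B .
\]
Then $|J_i|=B^i$. With probability at least $1-D/B$, none of these $D$ events occurs.

Define the lengths
\[
\rho_D=B^{-D},\qquad\rho_i=B^{\,i+1-D}\rho_{i+1}\quad(0\le i<D),
\]
so that $\rho_0\le\rho_1\le\dots\le\rho_D$. With $J_{-1}=\emptyset$, give each index of $J_i\setminus J_{i-1}$ a cell of length $\rho_i$, and use midpoints. Lemma~\ref{lem:cell} gives
\[
\kappa(A)\ge4/\rho_0=4B^{D(D+1)/2}.
\]

Suppose that none of the $D$ events occurs, and let $k\in J_i\setminus J_{i-1}$ with $i<D$. The index $\last_\pi(J_{i+1})$ differs from $k$ and is later than $k$. The cells of $J_{i+1}$ have total length at most $B^{i+1}\rho_{i+1}=B^D\rho_i$. Hence $a_k\delta_k^\pi\le4B^D$. If instead $i=D$, then $a_k=4B^D$ and $\delta_k^\pi\le2$, since all cells together have length at most $1$. Lemma~\ref{lem:cell} gives $K_\pi(A)\le8B^D$.

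For the last assertion, put $\Lambda=\ln\kappa$, $B=\lceil\sqrt\Lambda\rceil$ and $D=\lceil\sqrt{2\Lambda/\ln B}\rceil$. Then
\[
B^{D^2/2}\ge\kappa,\qquad\ln(8B^D)=(1+o(1))\sqrt{\Lambda\ln\Lambda},\qquad D/B=O\big((\ln\Lambda)^{-1/2}\big).\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

The stability theorems of \cite{ABBP} bound the pivots of a smoother in terms of the system. We have given sharp bounds in the opposite direction, and they separate schemes that those theorems treat alike.

A single order of height $h$ can reduce the condition number $\kappa$ to roughly $\kappa^{1/h}$ in its pivots, and no further. The guarantee of M is close to the extreme case of this. It relies on spreading the ill conditioning over a number of stages proportional to $N$, so no elimination order of sublinear height can share it.

The same results limit what can be learned by monitoring pivots. Over long horizons, any $m$ fixed orders can all have $K=O(m\log m)$ on an arbitrarily ill-conditioned system, and this threshold is optimal. One uniformly random order exposes $L(\kappa)^{1-o(1)}$ with high probability, which is the best rate for an order chosen without seeing the system. MF always exposes $\sqrt\kappa$. It therefore never has bounded $K$ on a family of systems with unbounded condition number, and for the same reason its pivots certify the conditioning of the whole problem, uniformly in the horizon and the state dimension.

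\end{document}
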